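# A reduction of the random covariance model to normal random effects, with application to borrowing strength in bi-level graphical modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many subjects, and how long a scan, are needed to estimate subject-specific Gaussian graphical models when the distribution of networks across subjects is unknown. We reduce the question to the same question for normal means. Suppose that each scan consists of $n$ independent Gaussian frames, that the eigenvalues of the precision matrices are bounded above and below, and that all individual graphs lie in a known graph on $p$ nodes with maximum degree $s$. The complete graph is allowed. If $n\ge C\eta^{-6}s\log^3(np/\delta)$, a scan can be converted into the subject's precision matrix plus normal noise of known covariance, and such an observation can be converted into a scan. Each conversion has total variation error at most $\delta$ and loses at most a fraction $\eta$ of the Fisher information. Neither depends on the random effects distribution, so risks under bounded losses transfer in both directions. If $n\to\infty$ and $n=o(s)$, the first conversion is impossible on every graph of maximum degree $s$, even with a constant-factor loss. As applications, we bound the empirical Bayes regret when the group-level graph is unknown, and we show that the degrees of freedom proposed for the random covariance model give the exact local asymptotic minimax risk.

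**Keywords:** random covariance model; bi-level graphical model; empirical Bayes; comparison of experiments; Fisher information

## 1. INTRODUCTION

In a Gaussian graphical model, the zeros of the precision matrix $\Omega=\Sigma^{-1}$ encode conditional independence among $p$ variables. A multi-subject imaging study has one such matrix for each of $K$ subjects, and each matrix is seen through a scan of $n$ frames. Bi-level graphical modeling aims to recover both the individual networks and the structure that they share.

Guo et al. (2011) and Danaher et al. (2014) link the individual networks through penalties. Monti et al. (2017), Zhang, Zheng and Honorio (2021) and Yue et al. (2024) treat them as random. Zhang et al. (2019) introduced the random covariance model, in which individual precision matrices scatter around a group-level matrix. They motivated it by analogy with random effects for means, and used the analogy to propose degrees of freedom in the manner of Hodges and Sargent (2001). Their theory gives the single-subject rate at both levels, so it does not quantify what the cohort contributes.

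For normal means, borrowing strength is well understood even when the random effects distribution is unknown (Robbins, 1956; Jiang and Zhang, 2009; Soloff et al., 2025). To use that theory for networks, each subject must supply a normal observation of a whole precision matrix. Debiased estimators give normality entry by entry when $n\gg(s\log p)^2$, without knowledge of the graph (Ren et al., 2015; Janková and van de Geer, 2015). Chen et al. (2026) study empirical Bayes with approximately normal estimates. However, a rule that exploits dependence between edges depends on their joint law. The sample covariance matrix is jointly normal in total variation only when $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Brennan et al. (2021) treat subsets of its entries.

Comparison of experiments (Le Cam, 1986) allows more general transformations of the data. Equivalence with a normal model is known for several smooth function classes (Brown and Low, 1996; Nussbaum, 1996; Golubev et al., 2010). For high-dimensional covariance matrices, the closest results known to us are reductions for a sparse rank-one spike (Brennan and Bresler, 2019; Bresler and Harbuzova, 2025).

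Here we allow an arbitrarily small relative loss of information, and treat all well-conditioned precision matrices on a known candidate graph of maximum degree $s$. The contributions are as follows.

1. Once $n\gg s\log^3(np)$, Fisher information decides whether a scan can reproduce a normal observation, and conversely. The number of parameters may be far larger than $n$. On the complete graph the requirement is $n\gg p\log^3p$.
2. The requirement on $n$ is necessary for a two-way comparison, up to logarithms, on every graph.
3. For every class of populations, the number of subjects needed to reach a given risk lies between the numbers needed in two normal models.
4. The degrees of freedom of Zhang et al. (2019) give a local minimax risk, including its constant.

The construction combines two existing ideas. One is resampling given a sufficient statistic (see Barber and Janson, 2022; Dharamshi et al., 2025). The other is counter-current heat exchange, in which two bodies cut into pieces nearly swap temperatures (Mishchenko and Pshenichka, 2017). We are not aware of their earlier use together to compare experiments.

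Section 2 describes the models and the conversion. Section 3 states its properties, Section 4 applies them, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The two models

Write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Let $G$ be a graph on $p$ nodes with maximum degree at most $s$, where $s\ge1$. Let $\mathbb L$ be the space of symmetric matrices whose off-diagonal entries vanish outside $G$, and let $d=\dim\mathbb L$. For $\tau>1$, put
$$\Theta_\tau=\{\Omega\in\mathbb L:\ \tau^{-1}I\preceq\Omega\preceq\tau I\}.$$

In the *scan model*, subject $k$ supplies $n$ independent frames from $\mathcal N(0,\Omega_k^{-1})$. The Fisher information of one frame is the operator $\mathcal I_\Omega$ on $\mathbb L$ given by
$$\langle H,\mathcal I_\Omega H\rangle=\tfrac12\operatorname{tr}(\Sigma H\Sigma H).$$
In the *normal model*, the subject supplies $X_k\sim\mathcal N(\Omega_k,J^{-1})$ in $\mathbb L$, where $J$ is a known positive definite operator.

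The matrices $\Omega_k$ may be fixed, or drawn independently from a *population* $\Pi$. Their graphs are unknown subgraphs of $G$ and may differ. A *randomization* is a Markov kernel that does not depend on the unknown parameters.

### 2.2 Computational algorithm

Given a pilot estimate $\tilde\Omega=\tilde\Sigma^{-1}\in\mathbb L$, multiply the frames by $\tilde\Omega^{1/2}$. Their precision matrix becomes $I+\Delta$, where
$$\Delta=\tilde\Sigma^{1/2}(\Omega-\tilde\Omega)\tilde\Sigma^{1/2}\in\mathcal L:=\tilde\Sigma^{1/2}\,\mathbb L\,\tilde\Sigma^{1/2}.$$
The same affine map takes $\mathcal N(\Omega,(m\mathcal I_{\tilde\Omega})^{-1})$ to $\mathcal N(\Delta,(2/m)\mathrm{Id})$. Let $P$ be the orthogonal projection of $\mathbb R^{p\times p}$ onto $\mathcal L$. We use two kinds of block.

- A *scan block* is a $b\times p$ matrix $Y$ with independent $\mathcal N(0,(I+\Delta)^{-1}/b)$ rows. Its *reading* is $R(Y)=P(I-Y^TY)$.
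- A *normal block* is $X\sim\mathcal N(\Delta,(2/b)\mathrm{Id})$ in $\mathcal L$. Its reading is $X$ itself.

An independent pair $(Y,X)$ has density proportional to
$$\exp\Big\{-\tfrac b2|Y|^2-\tfrac b4|X|^2+\tfrac b2\langle\Delta,R(Y)+X\rangle\Big\}.$$
Thus $W=R(Y)+X$ is sufficient. Given $W$, the matrix $Y$ has density proportional to $e^{-bU}$, where $U(Y)=\frac12|Y|^2+\frac14|W-R(Y)|^2$. The Langevin diffusion for this density is
$$dY_t=-Y_t(I+X_t)\,dt+\sqrt{2/b}\,dB_t,\qquad X_t=W-R(Y_t).\tag{1}$$
It does not explode, since $\langle Y,\nabla U\rangle\ge|Y|^2-|W-I|^2/4$. It preserves the law of $(Y,X)$ for every $\Delta$, although $\Delta$ does not appear in it. We call a run of (1) for time $q$ an *ideal contact*.

The algorithm must also accept blocks with the wrong law, so it uses a stabilized version of (1). For a $b\times p$ matrix $A$, let $[A]$ be the map $H\mapsto AH$ on $\mathcal L$. Its adjoint is $[A]^*D=P(A^TD)$. Let $\hat D$ and $\hat X$ denote Euclidean projections onto the convex sets $\{D:\|[D]\|\le\rho\}$ and $\{X\in\mathcal L:\|X\|\le\rho\}$.

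Draw a stationary process with $dZ_t=-Z_t\,dt+\sqrt{2/b}\,dB_t$. For an input $w\in\mathcal L$, solve
$$\dot D=-D-ZX-\hat D\hat X,\qquad X=w-R(Z)+2P(Z^TD)+P(\hat D^T\hat D),\qquad D_0=0.\tag{2}$$
Without the hats, these are the equations that (1) gives for $D=Y-Z$. A *contact* returns $\mathsf Y(w)=Z_q+D_q$ and $\mathsf X(w)=X_q$.

The conversion is the same in both directions.

1. Spend a fraction $\gamma$ of the data on the pilot (Lemma 4), and change coordinates as above.
2. Split the remaining data into $N$ source blocks. Create $M$ target blocks of the other kind, each with reading $0$.
3. For $i=1,\dots,M$, and within this for $j=1,\dots,N$, let $w$ be the sum of the readings of target $i$ and source $j$. Run a contact with a fresh $Z$. The normal block becomes $\mathsf X(w)$. The scan block is assigned the value $\mathsf Y(w)$ and the reading $w-\mathsf X(w)$.
4. Add independent $\mathcal N(0,e^{-q/50})$ noise to each coordinate of the targets. Stack them if they are scan blocks, or average them if they are normal blocks. Undo the scaling and the change of coordinates.

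Each contact nearly averages two readings. In Step 3 the initial errors of the targets pass into the early sources, and each target meets the least contaminated sources last.

### 2.3 Tuning parameter selection

For a relative loss $\eta$ and an error $\delta$, take
$$\gamma=\frac\eta{20},\quad q=C_1\log\frac{np}\delta,\quad \rho=c_1\gamma^2,\quad N=\Big\lceil\frac q{40\gamma^2}\Big\rceil,\quad M=\lfloor(1-5\gamma)N\rfloor.\tag{3}$$
Here $C_1$ is a large absolute constant and $c_1$ is a small one. Take $b=\lfloor(1-\gamma)n/N\rfloor$ if the source is a scan, and $b=\lceil n/M\rceil$ otherwise.

## 3. FINITE-SAMPLE AND ASYMPTOTIC PROPERTIES

We use the following conditions. The second is needed only in Section 4.

- **A1.** The graph $G$ is known, and every individual precision matrix lies in $\Theta_\tau$.
- **A2.** For a known $\Omega_*\in\Theta_\tau$, every individual matrix satisfies $\|\Omega_k-\Omega_*\|\le\epsilon$.

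Distances between laws are in total variation.

**Theorem 1.** *Assume A1 and let $\eta,\delta\in(0,1/2]$. There is $C_0$, depending only on $\tau$, such that the following holds whenever*
$$n\ge C_0\,\eta^{-6}\,s\,\log^3(np/\delta).\tag{4}$$

*(a) For each $J$, one randomization of the scan has law within $\delta$ of $\mathcal N(\Omega,J^{-1})$ at every $\Omega\in\Theta_\tau$ with $J\preceq(1-\eta)n\mathcal I_\Omega$.*

*(b) For each $J$, one randomization of $X\sim\mathcal N(\Omega,J^{-1})$ has law within $\delta$ of $\mathcal N(0,\Omega^{-1})^{\otimes n}$ at every $\Omega\in\Theta_\tau$ with $J\succeq(1+\eta)n\mathcal I_\Omega$.*

*(c) One randomization of the scan returns a pair $(\hat J,X)$ such that, at every $\Omega\in\Theta_\tau$, its law is within $\delta$ of a law under which $\hat J\succeq(1-\eta)n\mathcal I_\Omega$ and $X\mid\hat J\sim\mathcal N(\Omega,\hat J^{-1})$.*

*Each randomization uses a number of real operations polynomial in $np/\delta$, if normal draws and eigendecompositions are exact.*

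Normal shift experiments are ordered by their information matrices (Hansen and Torgersen, 1974). Theorem 1 places the graphical model in this ordering. Part (c) needs no reference matrix. It supplies the input assumed by summary-statistic group analyses (Beckmann et al., 2003), namely an unbiased normal estimate with known covariance.

The leading constant $1$ in (a) and (b) cannot be improved. Take $\langle H,\mathcal I_\Omega H\rangle=1$ and compare $\Omega$ with $\Omega+H/\sqrt n$. The log likelihood ratio of the scans is a sum of $n$ independent Gaussian quadratic forms. By the Berry–Esseen theorem, the scan laws are at distance $2\Phi(1/2)-1+O(n^{-1/2})$, where $\Phi$ is the standard normal distribution function. The normal laws are at distance $2\Phi(\{\langle H,JH\rangle/n\}^{1/2}/2)-1$. A randomization cannot increase either distance.

The dependence on the degree is also necessary.

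**Theorem 2.** *Let $G$ have a node of degree $s$. Suppose that $n\to\infty$ and $n/s\to0$, and let $K\ge1$ be arbitrary. There are two populations on $\Theta_\tau$, supported within $o(1)$ of $I$ in operator norm, such that:*

- *the distance between their laws for $K$ scans tends to $0$;*
- *for any fixed $c>0$ and any $J\succeq cn\,\mathrm{Id}$, the distance between their laws for $K$ normal observations tends to $1$.*

*Hence every randomization from the $K$ scans to the $K$ normal observations has worst-case error at least $1/2-o(1)$. If $K\ge s$, each individual graph can be taken to have at most one edge.*

The last statement shows that the relevant degree is that of the union of the individual graphs. Sparsity of each individual graph is not enough.

## 4. APPLICATION TO BORROWING STRENGTH

Under A1 and A2, put $\mathcal I_*=\mathcal I_{\Omega_*}$ and $\kappa=(1+\tau\epsilon)^2$. Then $\kappa^{-1}\mathcal I_*\preceq\mathcal I_{\Omega_k}\preceq\kappa\mathcal I_*$. Say that the normal model has *level* $t$ if $J=t\mathcal I_*$, and define
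$$t_-=(1-\eta)n/\kappa,\qquad t_+=(1+\eta)\kappa n.$$
Applying Theorem 1 to each subject gives the next result.

**Corollary 1.** *Assume A1, A2 and (4). Consider any loss with values in $[0,1]$, which may depend on $\Omega_1,\dots,\Omega_K$ and on $\Pi$. Every rule in the normal model at level $t_-$ has a counterpart in the scan model whose risk differs by at most $K\delta$, uniformly in the parameters. Every rule in the scan model has such a counterpart at level $t_+$.*

In particular, for every population, the Bayes risk from one scan lies between the normal Bayes risks at levels $t_+$ and $t_-$, up to $\delta$.

Cohort sizes transfer in the same way. Fix a class of populations and a target risk $B(\Pi)$, such as the Bayes risk. Let $K_{\rm scan}(n,r)$ be the least $K\le\bar K$ for which some rule has risk at most $B(\Pi)+r$ throughout the class, or $\infty$ if there is none. Define $K_{\rm normal}(t,r)$ with the same target. Then
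$$K_{\rm normal}(t_+,r+\bar K\delta)\le K_{\rm scan}(n,r)\le K_{\rm normal}(t_-,r-\bar K\delta).$$
If $\epsilon\to0$ and $n\gg s\log^3(np\bar K)$, we can take $t_\pm=(1+o(1))n$ and $\bar K\delta\to0$. With $\epsilon=\tau$, Condition A2 is vacuous and $t_\pm$ are constant multiples of $n$.

For an upper bound on regret, we can drop A2, knowledge of the graph, and the loss in scan length.

**Theorem 3.** *Assume (4) with $\eta=1/2$. For each graph $G$ of maximum degree at most $s$, let $\mathcal P_G$ be a class of populations on the corresponding $\Theta_\tau$. Suppose that the mixtures $\Pi*\mathcal N(0,(2\tau^2n)^{-1}\mathrm{Id})$, $\Pi\in\mathcal P_G$, contain a $\delta$-net of size at most $e^{\mathcal H}$. Then there is a rule, trained on $K$ scans, with the following property for every $\Pi\in\bigcup_G\mathcal P_G$. Its squared Frobenius risk for a further subject exceeds the Bayes risk at scan length $n$ by at most*
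$$C_\tau\,p\left\{\delta^{1/2}+\Big(\frac{\mathcal H+ps\log(2p)}K\Big)^{1/2}\right\}.$$

For example, suppose that the free entries of $\Omega_k$ are independent with arbitrary laws, possibly with atoms at zero. Laws on a bounded interval have Wasserstein entropy $O(1/\zeta)$ at scale $\zeta$. Taking $\zeta$ of order $\delta/(d\sqrt n)$ gives $\mathcal H=O(p^2s^2\sqrt n/\delta)$. Polynomially many subjects then give vanishing regret, with no minimum edge strength.

Finally, put $|H|_*^2=\langle H,\mathcal I_*H\rangle$. Under A2, as $\epsilon\to0$,
$$|\Omega-\Omega'|_*^2=(1+O(\epsilon))\{\operatorname{tr}(\Omega\Omega'^{-1})-\log\det(\Omega\Omega'^{-1})-p\}.$$
The expression in braces is the Kullback–Leibler penalty of Zhang et al. (2019).

**Theorem 4.** *Fix $\lambda>0$ and $\tau>2$, and let $\Omega_*\in\Theta_{\tau/2}$. Let $\mathcal P_\lambda$ consist of all populations satisfying A1, A2 and $\mathbb E|\Omega-\mathbb E\Omega|_*^2\le d/(\lambda n)$. Suppose that $\epsilon\to0$, $s\log^3(2npK)=o(n)$ and $s\log(2npK)=o(n\epsilon^2)$. Then, in the scan model,*
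$$\inf_{\hat\Omega_1,\dots,\hat\Omega_K}\ \sup_{\Pi\in\mathcal P_\lambda}\ \mathbb E\sum_{k=1}^K|\hat\Omega_k-\Omega_k|_*^2=\frac{1+o(1)}n\left(\frac{Kd}{1+\lambda}+\frac{\lambda d}{1+\lambda}\right).$$

The last factor is the degrees-of-freedom formula of Zhang et al. (2019), with shrinkage weight $\lambda$ and each parameter count equal to $d$. The risk per subject is asymptotically $1+\lambda/K$ times $d/\{n(1+\lambda)\}$.

## 5. DISCUSSION

The analogy between random covariances and random means holds for every bounded loss and every population on $\Theta_\tau$, once the scan length exceeds the degree by logarithmic factors. It fails when the scan length is of smaller order than the degree.

Several restrictions remain. The frames are independent and Gaussian. Theorem 1 needs a known graph containing all individual edges. It compares slightly different amounts of information, so it does not assert Le Cam equivalence at equal sample sizes. We have not determined the best powers of the logarithm or of $\eta$ in (4). The running time is a polynomial of large degree, and we have made no numerical study.

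## APPENDIX

Constants $c,C$ are absolute in Lemmas 1–3 and may depend on $\tau$ afterwards. For a random operator $A$, write $\|A\|_q=(\mathbb E\|A\|^q)^{1/q}$. By Markov's inequality, $\|A\|\le e\|A\|_q$ except with probability $e^{-q}$. We use two published inequalities.

*Matrix Khintchine inequality* (Tropp, 2015, Theorem 4.1.1, integrated). Let $A_i$ be fixed matrices with at most $e^q$ rows and columns, where $q\ge1$. Let $g_i$ be independent standard normal variables or random signs. Then
$$\Big\|\sum g_iA_i\Big\|_q\le C\sqrt q\,\max\Big\{\Big\|\sum A_iA_i^T\Big\|,\Big\|\sum A_i^TA_i\Big\|\Big\}^{1/2}.$$

*Maurey–Pisier inequality* (Pisier, 1986, Theorem 2.2). If $Y,Y'$ are independent copies of a centered Gaussian vector and $f$ is a matrix-valued polynomial, then $\|f(Y)-\mathbb Ef(Y)\|_q\le\frac\pi2\|f'(Y)Y'\|_q$.

Let $F_a$ be an orthonormal basis of $\mathcal L$, and put $v=\max(1,\|\sum_aF_a^2\|)$. This does not depend on the basis. For $\mathcal L=\mathbb L$, the coordinate basis gives $v\le1+s/2$.

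For a pilot $\tilde\Omega\in\Theta_{2\tau}$, choose an orthonormal basis $F_a$ of $\mathbb L$ that diagonalizes the form $|\tilde\Sigma^{1/2}H\tilde\Sigma^{1/2}|^2$. Its eigenvalues satisfy $\mu_a\ge(2\tau)^{-2}$. The matrices $\mu_a^{-1/2}\tilde\Sigma^{1/2}F_a\tilde\Sigma^{1/2}$ form an orthonormal basis of $\mathcal L$, so
$$v\le(2\tau)^4(1+s/2).\tag{5}$$

**Lemma 1.** *Let $q\ge2\log(2bp)$ and $b\ge vq^2$. Let $Z,Z'$ be independent $b\times p$ matrices with independent $\mathcal N(0,1/b)$ entries.*

*(i) If $X$ is centered Gaussian in $\mathcal L$ with covariance at most $\sigma^2\mathrm{Id}$, then $\|X\|_q\le C\sigma\sqrt{vq}$.*

*(ii) If $A=ZQ$ for a fixed $p\times p$ matrix with $\|Q\|\le1$, then $\|[A]^*[A]-\mathbb E[A]^*[A]\|_q\le Cq\sqrt{v/b}$ and $\|[A]\|_{2q}\le C$.*

*(iii) $\|[Z']^*[Z]\|_q\le Cq\sqrt{v/b}$.*

*Proof.* For (i), expand $X$ in an eigenbasis of its covariance and apply the Khintchine inequality.

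For (ii), we follow Rudelson (1999). Let $x_i^T/\sqrt b$ be the rows of $A$, and let $T_i$ be the Gaussian operator $H\mapsto Hx_i$ on $\mathcal L$. Then
$$[A]^*[A]=b^{-1}\sum_iT_i^*T_i,\qquad \mathbb ET_i^*T_i\preceq\mathrm{Id},\qquad \mathbb ET_iT_i^*=\sum_aF_aQ^TQF_a\preceq vI.$$
By the Khintchine inequality and $b\le e^q$, the $L^{2q}$ norm of $\max_i\|T_i\|$ is at most $C\sqrt{vq}$.

Let $z$ be the first norm in (ii). Symmetrize, apply the Khintchine inequality conditionally, and use
$$\sum_i(T_i^*T_i)^2\preceq\max_i\|T_i\|^2\sum_iT_i^*T_i.$$
The Cauchy–Schwarz inequality gives $z\le Cq\sqrt{v/b}\,\sqrt{1+z}$. Both claims follow.

For (iii), the summands of $b^{-1}\sum_iT_i'^*T_i$ are independent and symmetrically distributed. The same conditional bound, together with (ii), proves the claim. $\square$

**Lemma 2.** *Let $\rho\le1/20$, $\|\Delta\|\le c\rho$, $q\ge C\log(2bp)$ and $b\ge Cvq^2/\rho^2$. Let $(Y_t^\circ,X_t^\circ)$ solve (1), starting from independent scan and normal blocks whose readings sum to $W$. Drive $Z$ by the same Brownian motion, with an independent $Z_0$. Except with probability $e^{-q/10}$, for all $w\in\mathcal L$,*
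$$|\mathsf X(w)-X_q^\circ-\tfrac12(w-W)|\le C\rho|w-W|+e^{-q/10},$$
$$|\mathsf Y(w)-Y_q^\circ|\le6|w-W|+e^{-q/10}.$$

*Proof. Step 1: a good event.* Let $\mathcal G$ be the event that
$$\big\|[Z_t]^*[Z_r]-e^{-|t-r|}\mathrm{Id}\big\|\le\rho\quad\text{for all }r,t\in[0,q].\tag{6}$$
For fixed $r,t$, write $Z_t=e^{-|t-r|}Z_r+(1-e^{-2|t-r|})^{1/2}Z'$. Lemma 1, with $32q$ in place of $q$, gives the bound $\rho/2$ except with probability $2e^{-32q}$. Apply this on a grid of mesh $e^{-15q}$, which has at most $e^{31q}$ pairs.

By Kolmogorov's continuity criterion, the supremum and the $1/3$-Hölder constant of $Z$ on $[0,q]$ have means at most $(2pq)^C\le e^q$. Both are therefore at most $e^{2q}$ except with probability $2e^{-q}$. In that case, rounding $r,t$ to the grid changes the left side of (6) by at most $3e^{-q}\le\rho/2$. Thus $\mathbb P(\mathcal G^c)\le4e^{-q}$. On $\mathcal G$ we have $\|[Z_t]\|\le2$.

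*Step 2: dependence on the input.* Work on $\mathcal G$. Take two solutions of (2), and put $a=w-w'$, $H=D-D'$ and $h=X-X'$. Projections onto convex sets are $1$-Lipschitz. Moreover,
$$\hat D\hat X-\hat D'\hat X'=(\hat D-\hat D')\hat X+[\hat D'](\hat X-\hat X'),$$
$$P(\hat D^T\hat D-\hat D'^T\hat D')=([\hat D]+[\hat D'])^*(\hat D-\hat D').$$
Hence
$$\dot H=-H-[Z]h+\xi,\qquad h=a+2[Z]^*H+\zeta,\tag{7}$$
where $|\xi|\le\rho(|H|+|h|)$ and $|\zeta|\le2\rho|H|$. In particular, $|h|\le|a|+5|H|$.

Take the inner product of the first equation with $H$, and drop the term $-2|[Z]^*H|^2$. This gives
$$\langle H,\dot H\rangle\le-(1-10\rho)|H|^2+3|H||a|\le-\tfrac12|H|^2+3|H||a|.\tag{8}$$
Since $H_0=0$, we obtain $|H_t|\le6|a|$ and $|h_t|\le31|a|$. By (7),
$$H_t=-\int_0^te^{-(t-r)}[Z_r]h_r\,dr+O(\rho|a|).$$
Put $g_t=2\int_0^te^{-2(t-r)}h_r\,dr$. Applying $[Z_t]^*$ and using (6) gives $h_t=a-g_t+O(\rho|a|)$. Therefore
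$$\dot g=2h-2g=2a-4g+O(\rho|a|).$$
Since $g_0=0$ and $e^{-4q}\le\rho$, we conclude that
$$|h_q-a/2|\le C\rho|a|,\qquad|H_q|\le6|a|.\tag{9}$$

*Step 3: accuracy at $w=W$.* Put $D^\circ=Y^\circ-Z$. Then
$$D_t^\circ=e^{-t}D_0^\circ-\int_0^te^{-(t-r)}Y_r^\circ X_r^\circ\,dr.$$
By stationarity, $Y_r^\circ$ and $X_r^\circ$ are independent at each fixed $r$. Lemma 1(i) gives $\|X_r^\circ\|_q\le c\rho+C\sqrt{vq/b}$. Lemma 1(ii), conditionally on $X_r^\circ$, gives $\|[Y_r^\circ X_r^\circ]\|_q\le C\|X_r^\circ\|_q$. It also gives $\|[D_0^\circ]\|_q\le C$.

By Minkowski's inequality and the choice of constants, both $\|[D_t^\circ]\|_q$ and $\|X_t^\circ\|_q$ are at most $\rho/e$ for $t\ge q/2$. At each such $t$, the projections leave $D_t^\circ$ and $X_t^\circ$ unchanged except with probability $2e^{-q}$.

Consequently $D^\circ$ solves the differential equation in (2), with input $W$, up to a forcing term $f_t$ that vanishes whenever both are unchanged. The norm $|f_t|$ is bounded by a fixed polynomial in $p,|Y_t^\circ|,|Z_t|,|W|$. Thus $\mathbb E|f_t|^2\le Cp^C$ for all $t$, and $\mathbb E|f_t|\le Cp^Ce^{-q/2}$ for $t\ge q/2$.

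Let $D$ solve (2) with input $W$. Inequality (8), with $a=0$ and this forcing, gives on $\mathcal G$
$$|D_q-D_q^\circ|\le e^{-q/2}|D_0^\circ|+\int_0^qe^{-(q-t)/2}|f_t|\,dt.$$
The right side has mean at most $Cp^Ce^{-q/4}$. If the projections are inactive at time $q$, then also $|\mathsf X(W)-X_q^\circ|\le5|D_q-D_q^\circ|$. Markov's inequality proves the lemma at $w=W$, and (9) extends it to all $w$. $\square$

**Lemma 3.** *Let $\gamma\le1/40$, and define $\rho,N,M$ by (3). Suppose that $q\ge C\log(2bp)$, $b\ge Cvq^2/\gamma^4$ and $\|\Delta\|\le c\gamma^2$. Start from $N$ independent blocks of either kind. After the noise in Step 4 of the algorithm is added, the targets have joint law within $e^{-q/200}$ of that of $M$ independent blocks of the other kind.*

*Proof.* Couple the algorithm with an ideal system. This system has the same sources, starts its targets as independent blocks with the correct law, and uses ideal contacts coupled as in Lemma 2. Each ideal contact preserves the product law of all $M+N$ blocks. Its final targets therefore have exactly the required law.

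Readings in the ideal system have second moments at most $Cp^2$. Except with probability $CMp^2e^{-q/50}+MNe^{-q/10}$, its initial target readings have norm at most $e_0=e^{q/100}$, and the conclusion of Lemma 2 holds at every contact. Work on this event.

Let $e_{ij}$ be the larger of the two differences in readings between the systems after contact $(i,j)$. Set $e_{i0}=e_0$ and $e_{0j}=0$ for $i,j\ge1$. Choose $c_1$ so that $\frac12+C\rho\le\theta:=1/(2-\gamma^2)$. In each system the two new readings add up to the input. Lemma 2 therefore gives
$$e_{ij}\le\theta(e_{i-1,j}+e_{i,j-1})+e^{-q/10}.$$
Put $\alpha=(1-\gamma-\gamma^2)^{-1}$ and $\beta=(1+\gamma)^{-1}$, so that $\theta(\alpha^{-1}+\beta^{-1})=1$. Induction on $i+j$ yields
$$e_{ij}\le e_0\alpha^i\beta^j+(i+j)(2\theta)^{i+j}e^{-q/10}.$$

We have $\log\alpha\le\gamma+2\gamma^2$ and $\log\beta\le-\gamma+\gamma^2/2$. Since $M\le(1-5\gamma)N$,
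$$\alpha^M\beta^N\le e^{-2\gamma^2N}\le e^{-q/20},\qquad(2\theta)^{2N}\le e^{2\gamma^2N}\le Ce^{q/20}.$$
Thus $e_{ij}\le C(e_0+N)e^{-q/20}$ for $j\ge N-1$. Apply Lemma 2 at the last contact of each target, and note that $N\le b$. The vectors $V'$ and $V$ of all actual and ideal targets then satisfy $|V'-V|\le e^{-q/50}$.

The added noise has standard deviation $e^{-q/100}$. It brings the two laws within $e^{-q/100}$ of each other, apart from the exceptional event. The vector $V$ is Gaussian with covariance at least $\mathrm{Id}/(2b)$, in dimension $m\le Mp(b+p)$. The noise therefore changes its law by at most $e^{-q/100}\sqrt{2bm}$. These errors sum to at most $e^{-q/200}$. $\square$

**Lemma 4.** *Fix $c'>0$ and assume (4), with $C_0$ sufficiently large in terms of $\tau$ and $c'$. From at most $\gamma n$ frames one can compute $\tilde\Omega\in\mathbb L$ such that, for every $\Omega\in\Theta_\tau$, $\|\tilde\Omega-\Omega\|\le c'\gamma^2$ except with probability $e^{-q}$.*

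*Proof.* Work in $\mathcal L=\mathbb L$. Take $L=\lceil4\tau^2q\rceil$ blocks $Y_k$, each of $b'=\lceil Csq^2/\gamma^4\rceil$ frames scaled by $1/\sqrt{b'}$. By (4), $Lb'\le\gamma n$. Put $A_0=0$ and
$$A_k=A_{k-1}-(2\tau)^{-1}P(Y_k^TY_kA_{k-1}-I).$$
Then $A_k-\Omega=T_k(A_{k-1}-\Omega)+\xi_k$, where
$$T_k=\mathrm{Id}-(2\tau)^{-1}[Y_k]^*[Y_k],\qquad \xi_k=(2\tau)^{-1}P(I-Y_k^TY_k\Omega).$$
Here $\mathbb E\xi_k=0$. The spectrum of $\mathbb E[Y_k]^*[Y_k]$ lies in $[\tau^{-1},\tau]$. Lemma 1(ii) gives $\|T_k\|_q\le\vartheta:=1-1/(4\tau^2)$.

Given $Y_k$, the derivative of $\xi_k$ along an independent copy of $Y_k$ is Gaussian in $\mathbb L$. Its covariance is at most $C(\|[Y_k]\|^2+\|[Y_k\Omega]\|^2)\mathrm{Id}/b'$. For any fixed operator $T$ on $\mathbb L$, the Maurey–Pisier inequality and Lemma 1 give
$$\|T\xi_k\|_q\le C\|T\|\sqrt{sq/b'}.$$
The product $T_L\cdots T_{k+1}$ has independent factors and is independent of $\xi_k$. Unrolling the recursion gives
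$$\|A_L-\Omega\|_q\le\vartheta^L\tau\sqrt p+C\sqrt{sq/b'}\sum_{k\ge0}\vartheta^k\le c'\gamma^2/e.$$
Take $\tilde\Omega=A_L$. $\square$

**Proof of Theorem 1.** Replace any pilot outside $\Theta_{2\tau}$ by $I$. Call the pilot successful if $\|\tilde\Omega-\Omega\|\le c'\gamma^2$. For small $c'$, success implies $\|\Delta\|\le c\gamma^2$ and
$$(1-\gamma)\mathcal I_\Omega\preceq\mathcal I_{\tilde\Omega}\preceq(1+\gamma)\mathcal I_\Omega.$$
In both directions $cn\gamma^2/q\le b\le n$, so (4) and (5) give the remaining hypotheses of Lemma 3. Also $M\ge(1-6\gamma)N$ and $N\le\gamma n$.

For (c), use Lemma 4 and condition on a successful pilot. Lemma 3 converts $Nb$ of the remaining frames into $M$ normal blocks. In the original coordinates their average has precision
$$\hat J=Mb\,\mathcal I_{\tilde\Omega}\succeq(1-9\gamma)n\mathcal I_\Omega.$$
The total error is at most $e^{-q}+e^{-q/200}\le\delta$. For (a), add independent $\mathcal N(0,J^{-1}-\hat J^{-1})$ noise whenever $\hat J\succeq J$.

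For (b), split $X$ into independent normal observations with precisions $\gamma J$ and $(1-\gamma)J$. This is a randomization, because their weighted mean is sufficient. Since $J\succeq n\,\mathrm{Id}/(2\tau^2)$, Lemma 1(i) shows that the first is a successful pilot except with probability $e^{-q}$. On that event,
$$Nb\,\mathcal I_{\tilde\Omega}\preceq\frac{(1+\gamma)^2}{1-6\gamma}\,n\mathcal I_\Omega\preceq(1-\gamma)J.$$
Add noise to reduce the precision of the second observation to $Nb\,\mathcal I_{\tilde\Omega}$, and return an arbitrary output if this is impossible. Split the result into $N$ normal blocks and apply Lemma 3. This gives $Mb\ge n$ frames, with the same total error.

It remains to count operations. The proof of Lemma 3 is unchanged if each contact has a further error $e^{-q/10}$. Except with probability $e^{-q}$, all ideal readings have norm at most $e^{Cq}$. The recursion also gives $e_{ij}\le(e_0+2N)(2\theta)^{2N}$, so all actual inputs obey the same type of bound.

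On the events used above, the right side of (2) is $C$-Lipschitz in $D$ and $1/3$-Hölder in time with constant $e^{Cq}$. Euler steps of size $e^{-Cq}$ therefore suffice. Both projections are onto spectral-norm constraint sets, and the ellipsoid method computes them to accuracy $e^{-Cq}$ in polynomial time. Finally, $e^{Cq}$ is polynomial in $np/\delta$. $\square$

**Proof of Theorem 2.** We use a mixture over weak edges, as in the lower bound of Ren et al. (2015). Let node $1$ have degree $s$. Put $r=1$ if $K\ge s$, and $r=s$ otherwise, so that $Kr^2\ge s$. Define
$$L=\min(s/n,n)^{1/2},\qquad h=\{L/(nK)\}^{1/2},\qquad a^2=h/r.$$
Then $L\to\infty$, $h\to0$ and $na^2\le(nL/s)^{1/2}\to0$.

The first population is the point mass at $I$. For the second, divide the neighbors of node $1$ into $r$ equal groups. Choose one node uniformly from each group and give it the coefficient $\pm a$, with a uniform sign. These coefficients form a vector $\beta$ with $|\beta|^2=h$. Set
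$$\Omega=\begin{pmatrix}1+h&-\beta^T\\-\beta&I\end{pmatrix}.$$
Then $\|\Omega-I\|\le h+\sqrt h$. The first coordinate $y_1$ of a frame is standard normal. Given $y_1$, the other coordinates have law $\mathcal N(\beta y_1,I)$.

Condition on the first column $x$ of a scan. The groups are independent, and each has chi-squared divergence $(r/s)\{\cosh(a^2|x|^2)-1\}$ from its null law. Since $|x|^2\sim\chi_n^2$ and $na^2\to0$, the Kullback–Leibler divergence for the cohort is at most
$$CKr^2a^4n^2/s=CLn/s\to0.$$

In the normal model, the average of the $(1,1)$ entries has mean $1$ or $1+h$, and variance at most $1/(cnK)$. Since $nKh^2=L\to\infty$, it separates the populations. The bound $1/2-o(1)$ follows from the triangle inequality. $\square$

**Proof of Theorem 3.** Let $Y$ be an unscaled scan, and put $m_Q(Y)=\mathbb E_Q(\Omega\mid Y)$. The excess risk of $m_Q$ under $\Pi$ is $\mathbb E_\Pi|m_Q-m_\Pi|^2$.

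Let $Q$ be a member of the net that is close to $\Pi$. Split a normal observation of precision $2\tau^2n\,\mathrm{Id}$ into two halves. Convert one into a scan by Theorem 1(b), and call the other $X'$. This shows that the laws of $(Y,X')$ under $\Pi$ and $Q$ are within $3\delta$.

The statistic $\langle X'-m_Q,m_\Pi-m_Q\rangle$ has mean zero under $Q$. Its mean under $\Pi$ is the excess risk, and its second moment is at most $Cp^2$ under both laws. The excess risk of $m_Q$ is therefore at most $Cp\sqrt\delta$.

We select from the union of the nets by score matching (Hyvärinen, 2005). Minimize the average over the training scans of
$$\ell_Q(Y)=|Ym_Q|^2-2\operatorname{div}_Y(Ym_Q).$$
The marginal score under $\Pi$ is $-Ym_\Pi$. Integration by parts gives
$$\mathbb E_\Pi\ell_Q=\mathbb E_\Pi|Y(m_Q-m_\Pi)|^2-\mathbb E_\Pi|Ym_\Pi|^2.$$
Also $\operatorname{div}_Y(Ym_Q)=n\operatorname{tr}m_Q-\mathbb E_Q\{|Y(\Omega-m_Q)|^2\mid Y\}$, so $|\ell_Q|\le C(np+|Y|^2)$.

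The logarithm of the number of candidates is at most $\mathcal H'=\mathcal H+ps\log(2p)$. We may assume $\mathcal H'\le K$, since the excess risk is always at most $Cp$. By Bernstein's inequality, the expected maximum deviation of the training averages is at most $Cnp\sqrt{\mathcal H'/K}$.

Finally, apply Lemma 1(ii) to the union of the true graph and any fixed candidate graph. Except with probability $\delta$, every matrix $H$ in the corresponding space satisfies
$$(2\tau)^{-1}|H|^2\le|YH|^2/n\le2\tau|H|^2.$$
Thus $n^{-1}\mathbb E_\Pi|Y(m_Q-m_\Pi)|^2$ and the excess risk bound each other, up to constant factors and an additive $Cp\sqrt\delta$. The new scan is independent of the selected candidate, so the result follows. $\square$

**Proof of Theorem 4.** Projecting estimates onto the convex set defined by A1 and A2, in the norm $|\cdot|_*$, cannot increase the loss. We may therefore assume that the loss is at most $CKp$. Take $\delta=(2npK)^{-4}$ and let $\eta\to0$ slowly. Corollary 1 reduces the problem to normal models at levels $t=(1+o(1))n$, with error $o(1/n)$.

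For the upper bound, use the projection of $(X_k+\lambda\bar X)/(1+\lambda)$. Separating the subject average from the $K-1$ contrasts bounds the risk by
$$\frac dt+\frac{K-1}{(1+\lambda)^2}\Big(\frac dt+\frac{\lambda d}n\Big)=(1+o(1))\frac dn\,\frac{K+\lambda}{1+\lambda}.$$

For the lower bound, fix $L>0$ and $\lambda'>\lambda$. Put $\Omega_k=\Omega_*+U_0+U_k$, with independent centered normal terms. The covariance is $L(n\mathcal I_*)^{-1}$ for $U_0$, and $(\lambda'n\mathcal I_*)^{-1}$ for the others. The Bayes risk is at least
$$\frac d{t+n/L}+\frac{(K-1)d}{t+\lambda'n}.$$

Condition every term to have operator norm at most $\epsilon/2$. Given $U_0$, the resulting population eventually lies in $\mathcal P_\lambda$. By Lemma 1(i), the discarded event eventually has probability at most $(2npK)^{-8}$. Before conditioning, the loss has second moment $O(K^2p^2)$, so this event contributes $o(1/n)$ to the risk. Letting $L\to\infty$ and $\lambda'\downarrow\lambda$ completes the proof. $\square$

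## REFERENCES

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Beckmann, C. F., Jenkinson, M. and Smith, S. M. (2003). General multilevel linear modeling for group analysis in FMRI. *NeuroImage* 20.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA. *COLT*.

Brennan, M., Bresler, G. and Huang, B. (2021). De Finetti-style results for Wishart matrices. arXiv:2103.14011.

Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. *STOC*.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.

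Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76.

Dharamshi, A. et al. (2025). Generalized data thinning using sufficient statistics. *J. Amer. Statist. Assoc.* 120.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38.

Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. *Biometrika* 98.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.

Hodges, J. S. and Sargent, D. J. (2001). Counting degrees of freedom in hierarchical and other richly-parameterised models. *Biometrika* 88.

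Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Mishchenko, E. G. and Pshenichka, P. F. (2017). Reversible temperature exchange upon thermal contact. *Amer. J. Phys.* 85.

Monti, R. P., Anagnostopoulos, C. and Montana, G. (2017). Learning population and subject-specific brain connectivity networks via mixed neighborhood selection. *Ann. Appl. Stat.* 11.

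Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.* 1.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. B* 87.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Yue, K., Lila, E. and Shojaie, A. (2024). Inference for heterogeneous graphical models using doubly high-dimensional linear-mixed models. arXiv:2403.10034.

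Zhang, L., DiLernia, A., Quevedo, K., Camchong, J., Lim, K. and Pan, W. (2019). A random covariance model for bi-level graphical modeling with application to resting-state fMRI data. arXiv:1910.00103.

Zhang, Q., Zheng, Y. and Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. *ICML*; arXiv:2006.12598.
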